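\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\operatorname{\mathbb{P}}}
\newcommand{\relu}{\operatorname{relu}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{No Small Convex Relaxation for Phase Retrieval\\ Under a Generative Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal in the range of a random ReLU network $G:\R^k\to\R^n$ of fixed depth can be recovered by gradient descent from $O(k\log n)$ phaseless Gaussian measurements, whereas the standard convex program for $k$-sparse signals needs about $k^2$. This comparison changes both the prior and the algorithm. We show that the change of algorithm is indispensable. Let $R$ be any convex regularizer with a semidefinite description of polynomial size, designed with full knowledge of the weights. Once $k$ exceeds a power of $\log n$, recovery with $R$ fails for almost all signals unless there are $n/\polylog n$ measurements, even if the missing signs are revealed. PhaseLift with any such regularizer needs $n/\polylog n$ measurements at noise tolerance $1/\polylog n$, and $n^{1/3}/\polylog n$ with exact constraints. For polylogarithmic $k$, gradient descent is thus exponentially more sample efficient than all of these programs. The bounds are unconditional. They follow from a deterministic condition on the generator, for which randomness is needed only in the last layer. Under a standard lattice assumption, we also prove arbitrarily large polynomial separations for all tractable convex regularizers, and for all efficient methods of certifying a reconstruction.
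\end{abstract}

\section{Introduction}

Let $G:\R^k\to\R^n$ be a known generative network, let $y_0=G(x_0)$ be an unknown signal in its range, and let $A\in\R^{m\times n}$ have i.i.d.\ $\mathcal N(0,1)$ entries. Phase retrieval under a generative prior is the task
\[
\text{recover } y_0 \text{ from } G,\ A \text{ and } b=|Ay_0| .
\]
Hand, Leong and Voroninski \cite{HLV18} studied it for the networks
\begin{equation}\label{eq:G}
G(x)=\relu(W_d\cdots\relu(W_1x)\cdots),\qquad W_i\in\R^{n_i\times n_{i-1}},\quad n_0=k,\quad n_d=n,
\end{equation}
with Gaussian weights. For fixed $d\ge2$ and $n_i\ge Cn_{i-1}\log n_{i-1}$, they showed that the non-convex loss $\||AG(x)|-b\|^2$ has a favorable landscape with $m=O(k\log n)$. They later proved that a subgradient method converges to $x_0$ at this sample size and is stable under noise \cite[Corollary 4]{HLV20}.

The interest of this result comes from a comparison with sparsity. There, the $\ell_1$-penalized PhaseLift program needs about $k^2$ measurements \cite{LV13}. The comparison replaces the sparse prior by a generative one, and it also replaces convex relaxation by direct minimization. It leaves open whether the second change is needed. Experience suggests that it is not: for matrix sensing, matrix completion and unstructured phase retrieval, semidefinite programs match the sample complexity of gradient methods.

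\paragraph{Our contribution.} We prove that, for recovery to small error, a random generative prior saves a small convex program at most a polylogarithmic factor in the number of measurements.

\begin{thm}[Informal]
Let $G$ be a Gaussian ReLU network of fixed depth with $k=\Omega(\log^3n)$. Let $R$ be a convex regularizer that has a semidefinite description of polynomial size and depends on the weights in an arbitrary way. For all but an $O(1/n)$ fraction of latent codes, regularization by $R$ cannot guarantee error below $1/\polylog n$ unless $m\ge n/\polylog n$. The same holds for PhaseLift with any such regularizer at noise tolerance $1/\polylog n$. With exact constraints, it holds for PhaseLift unless $m\ge n^{1/3}/\polylog n$.
\end{thm}

Since $O(n)$ measurements suffice with no prior at all \cite{CL14}, the first two bounds are sharp up to logarithmic factors. We do not claim that the exponent $1/3$ is sharp. When $k$ is a power of $\log n$, the method of \cite{HLV18,HLV20} uses $\polylog n$ measurements, so all three separations are exponential. No complexity assumption is involved.

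The cause is geometric. The normalized range of $G$ has Gaussian width $O(\sqrt{k\log n})$. We show that every small semidefinite set that comes close to even a $2/n$ fraction of the range has width $\sqrt n/\polylog n$, nearly that of the unit ball. To prove this, we attach to each signal a vector of signs that correlates with it, although any few of the signs look independent. The kink of the ReLU supplies such signs.

In Section 4 the same signs are made pseudorandom by a lattice assumption. This extends the separation, in polynomial form, to all tractable convex regularizers. It also shows that the output of gradient descent, although correct, cannot be certified efficiently.

\paragraph{Prior convex methods for phase retrieval.} PhaseLift \cite{CSV13} works with the matrix $y_0y_0^\top$, and PhaseMax \cite{BR17,GS18} works in the signal space. Both can be combined with a convex penalty \cite{LV13,HV16}. For linear measurements, the sample complexity of a penalty is governed by a Gaussian width \cite{CRPW12}. Generative priors have instead been enforced by non-convex optimization, starting with \cite{BJPD17,HV17}. The width requirements of \cite{HV17,HLV18} were relaxed in \cite{DRZ20,Coc22}.

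\paragraph{Limits of convex regularization.} The lower bound of \cite{LV13} concerns one family of penalties, and \cite{OJFEH15} treats combinations of norms for simultaneous structures. Celentano and Montanari \cite{CM22} show that message passing can outperform a broad class of convex penalties, in a regime where $m$ is proportional to $n$. Gaps between search and certification are familiar in random optimization \cite{BKW20}, and certifying restricted isometry for sparse vectors appears to require about $k^2$ rows \cite{WBP16}. To our knowledge, no earlier result separates gradient descent from every polynomial-size semidefinite regularizer by a superpolynomial factor in sample complexity.

\paragraph{Related work.} General lower bounds on semidefinite descriptions begin with Lee, Raghavendra and Steurer \cite{LRS15} and were recently made exponential \cite{KL26,BI26}. The work \cite{BI26} is technically closest to ours. It shows that a positive semidefinite function on the cube is, after noise, close to a positive semidefinite polynomial of low degree, and it combines this with bounded independence. Lemma~\ref{lem:approx} is a version of that approximation theorem, and the strategy of factoring up to a small positive remainder comes from there. We include a proof of the version we use. Our truncated likelihood ratio is the pseudo-calibration of \cite{BHKKMP19}. The correlation of a ReLU with a rapidly oscillating function was used by Diakonikolas, Kane and Ren \cite{DKR23}, together with the lattice problem of \cite{BRST21}, to prove hardness of agnostic regression. New here are the bounded independence hidden in the range of a generator, a width bound that tolerates approximation and the loss of most signals, and the consequences for recovery and certification.

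\subsection{Notation}

The letters $c,C$ denote positive universal constants that may change between occurrences. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_F$, $\|\cdot\|_*$ are the Frobenius and nuclear norms. We write $\hat x=x/\|x\|$, and $\mathcal B(0,r)$ for the Euclidean ball. The rows of $A$ are $a_i$. A bounded set $P\subset\R^n$ has support function $h_P(g)=\sup_{z\in P}\ip gz$ and Gaussian width $w(P)=\E h_P(g)$, where $g\sim\mathcal N(0,I_n)$.

A matrix-valued function on $\{\pm1\}^n$ has an expansion $f(\xi)=\sum_S\hat f(S)\xi^S$, where $\xi^S=\prod_{j\in S}\xi_j$. Its part of degree at most $J$ is $f^{\le J}$. We set $T_\rho f=\sum_S\rho^{|S|}\hat f(S)\xi^S$ and $\|f\|_q=(\E\|f(\xi)\|_F^q)^{1/q}$ for uniform $\xi$. We call $f$ \emph{positive} if all its values are positive semidefinite.

\section{Convex Programs}

A set has \emph{size $N$} if it equals $\{\Lambda(Z):Z\in\mathcal A,\ Z\succeq0\}$, where $\mathcal A$ is an affine space of symmetric matrices of order at most $N$ and $\Lambda$ is an affine map. A \emph{regularizer of size $N$} is a function $R$, with values in $\R\cup\{+\infty\}$, whose sublevel sets have size $N$. Regularizers of polynomial size include the $\ell_1$, total variation and nuclear norms. They also include the usual linear and semidefinite relaxations of the equations defining $G$, and any fixed level of the sum-of-squares hierarchy for those equations.

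We consider two ways to use a regularizer. The first is in the signal space:
\begin{equation}\label{eq:natural}
\min_{z\in\R^n}\ \ell(Az)+R(z).
\end{equation}
The loss $\ell$ is arbitrary. It may be non-convex, take the value $+\infty$, and depend on the signed measurements $Ay_0$. Thus \eqref{eq:natural} covers the amplitude loss, the PhaseMax constraints $|Az|\le b$, and the linear constraints $Az=Ay_0$. The second is in the lifted space, with a tolerance $\tau\ge0$:
\begin{equation}\label{eq:lifted}
\min_{X\succeq0}\ R(X)\quad\text{subject to}\quad\Big|\sqrt{a_i^\top Xa_i}-b_i\Big|\le\tau,\quad i=1,\dots,m .
\end{equation}
For \eqref{eq:lifted} we always assume that $R(0)\le R(X)$ for all $X\succeq0$, as is true of every norm.

\paragraph{Remark.} The regularizer may depend on the weights, at any computational cost, but not on $A$ or $y_0$. Some such restriction is needed, since otherwise one could run gradient descent and penalize the distance to its output. The size restriction is needed as well. For the networks of \cite{HLV18}, the range lies in a union of $n^{O(kd)}$ subspaces of dimension $k$ \cite{BJPD17}. The convex hull of its intersection with $\mathcal B(0,2)$ therefore has width $O(\sqrt{kd\log n})$. By the $M^*$ bound \cite[Chapter 9]{Ver18}, constraining $z$ to this hull gives expected error $O(\sqrt{kd\log n/m})$ from linear measurements.

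\section{Main Theoretical Analysis}

We give the weights variance $2/n_i$, so that $\|G(x)\|\approx\|x\|$. This differs from \cite{HLV18} by a global scale factor. The latent code $x_0$ is uniform on $S^{k-1}$, and $x_0$, $A$ and the weights are independent.

\begin{thm}\label{thm:main}
Let $N\ge1$, $L=\log(Nn)$ and $\epsilon=c\,d^{-2}L^{-4}$. Let $G$ be as in \eqref{eq:G}, where the $W_i$ have independent $\mathcal N(0,2/n_i)$ entries. Suppose that $k\ge Cd^6L^3$, that $n_i\ge k$ for all $i$, and that $n\ge Cd^4L^9$. With probability at least $1-C/n$ over the weights, every regularizer $R$ of size $N$ satisfies the following.
\begin{enumerate}
\item[(a)] Let $R$ be defined on $\R^n$ and let $m\le c\epsilon^2n$. With probability at least $1-C/n$ over $(x_0,A)$, for every $z'$ with $\dist(z',\{\pm y_0\})\le\epsilon$ and $R(z')<\infty$, there is a $z$ with
\[
Az=Az',\qquad R(z)\le R(z'),\qquad\dist(z,\{\pm y_0\})>\epsilon .
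\]
\item[(b)] Let $R$ be as in \eqref{eq:lifted}, let $0<\tau\le1$, and let $m\le c\tau^2\epsilon^2n/\log^2n$. With probability at least $1-C/n$ over $(x_0,A)$, for every $X'\succeq0$ with $\|X'-y_0y_0^\top\|_*\le\epsilon$ and $R(X')<\infty$, there is an $X$ that is feasible for \eqref{eq:lifted} and has
\[
R(X)\le R(X'),\qquad\tr X\le1/100 .
\]
\item[(c)] If $m^3\le c\epsilon^2n/\log^4n$, the conclusion of (b) holds for $\tau=0$ with probability at least $1-C/\log n$.
\end{enumerate}
\end{thm}

In each case, if the program has a minimizer within $\epsilon$ of the truth, it also has one that is not. In (b) and (c) the competitor is nearly zero, while $\|y_0\|\approx1$. We have not optimized the powers of $d$ and $L$. The theorem is derived from one deterministic condition.

\paragraph{Hidden Sign Condition.} Fix a measurable map $G$ into $\R^n$ and a distribution for its latent code $x$. We say that $G$ satisfies the \emph{Hidden Sign Condition} (HSC) with parameters $(D,\alpha)$ if $x$ can be coupled with a random $\sigma\in\{\pm1\}^n$ so that
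\begin{gather}
\sum_{1\le|S|\le D}|\E\sigma^S|\le1,\label{eq:H1}\\
\E\big[\ip\sigma{G(x)}\,\big|\,x\big]\ge\alpha\sqrt n\quad\text{with probability at least }1-1/n .\label{eq:H2}
\end{gather}
The first requirement says that the signs are almost $D$-wise independent. The second says that they have correlation of order $\alpha$ with the signal. The weights are not random in this definition.

\begin{thm}\label{thm:det}
Let $L=\log(Nn)$. Suppose that $G$ satisfies the HSC with parameters $(D,\alpha)$, where $D\ge CL^2$, and that $\frac12\le\|G(x)\|\le2$ with probability at least $1-1/n$. If $C\sqrt{L/n}\le\epsilon\le c\alpha/\sqrt L$ and $x_0$ is distributed as $x$, then (a), (b) and (c) hold for every regularizer of size $N$.
\end{thm}

The HSC is not special to fully Gaussian networks. Proposition~\ref{prop:hsc} establishes it for arbitrary, possibly trained, weights and biases after a Gaussian perturbation of the last layer. It requires that two random codes rarely have nearly parallel hidden activations, and that a fraction of the output neurons lie near their kink.

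\subsection{Proof sketch for Theorem \ref{thm:main}}

\begin{itemize}
\item Let $v_j(x)$ be the normalized input to output neuron $j$, and give $\sigma_j$ conditional mean $-\cos(\omega v_j(x))$. For two separated codes these cosines have correlation $e^{-\Omega(\omega^2)}$. Their correlation with $\relu(v_j)$ is of order $\omega^{-2}$. A polylogarithmic frequency $\omega$ therefore yields the HSC (Proposition~\ref{prop:hsc} and Lemma~\ref{lem:angles}).
\item Given uniform signs $\xi$, we reweight the signals by the low-degree part of the likelihood that $\xi$ is a noisy copy of $\sigma$. Some weights are negative. Even so, the weighted average belongs to a given small relaxation after a negligible correction. It correlates with $\xi$, so the relaxation is wide (Proposition~\ref{prop:width}).
\item A wide sublevel set of $R$ can interpolate the data by points far from the signal. This gives Theorem~\ref{thm:det}.
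\end{itemize}
Complete proofs are in the Appendix.

\section{Beyond Semidefinite Programs}

We now allow arbitrary polynomial-time computation, at the price of a hardness assumption. Real arithmetic is counted at unit cost.

\paragraph{Continuous LWE.} Let $\omega=\sqrt{8\pi k}$ and let $w_j\sim\mathcal N(0,I_k)$ be independent. In the \emph{null} case, the angles $\theta_j$ are independent and uniform modulo $2\pi$. In the \emph{planted} case, $\theta_j=\omega\ip{w_j}x+e_j$ modulo $2\pi$, where $x$ is uniform on $S^{k-1}$ and the $e_j$ are independent $\mathcal N(0,1)$. The CLWE assumption is that, given polynomially many pairs $(w_j,\theta_j)$, every polynomial-time algorithm accepts the two cases with probabilities that differ by $o(1)$. By \cite{BRST21}, an efficient distinguisher would give efficient quantum algorithms for approximating worst-case lattice problems within polynomial factors.

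Call a convex regularizer $R$, depending on the weights, \emph{tractable} if
\begin{equation}\label{eq:tract}
\sup\{\ip gz:R(z)\le R(G(x_0)),\ \|z\|\le3\}
\end{equation}
can be computed to additive error $1$ in polynomial time from the weights, $x_0$ and $g$.

\begin{thm}\label{thm:lwe}
Assume CLWE. Fix $d$ and $\tau\in(0,\frac12)$, and let $k\to\infty$. Let $G$ have independent Gaussian weights as above, with $n_1\ge k^3$, $n_i\ge400n_{i-1}$ for $i\ge2$, and $n\le k^{O(1)}$. Let $m\le c_d\tau^2n_1/k^2$, where $c_d>0$ depends only on $d$.
\begin{enumerate}
\item[(a)] For every tractable convex $R$, with probability at least $\frac12-o(1)$, the signal $y_0$ is not the unique minimizer of $R$ on $\{z:Az=Ay_0\}$.
\item[(b)] Consider a polynomial-time algorithm with input $(G,A,b)$ that never accepts when some $x'$ satisfies
\[
\big\||AG(x')|-b\big\|\le\tau\|b\|\quad\text{and}\quad\|G(x')\|\le\tau .
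\]
Then it accepts with probability $o(1)$. The same holds if it never accepts when some $x'$ satisfies $\|AG(x')\|>2\sqrt m\,\|G(x')\|$.
\end{enumerate}
\end{thm}

Here $n_1$ may be any power of $k$, while gradient descent still needs only $O(k\log n)$ measurements under the hypotheses of \cite{HLV20}. Part (b) says that no efficient method can certify that all signals fitting the data are near $\pm y_0$. It applies to relaxations whose constraints depend on $A$ and $b$ in any efficient way. Its last sentence shows that the Range Restricted Concentration Property of \cite{HLV18}, which excludes such $x'$, cannot be certified at these sample sizes.

\section{Appendix}

\subsection{Full Proof of Theorem \ref{thm:det}}

\begin{proof}
Put $w_0=24\epsilon\sqrt n$. The hypotheses force $\alpha\le2$, so $\epsilon$ is at most a small constant. With suitable constants in the theorem, $w_0^2\ge C\log n$, and $w_0$ is at most the lower bound in Proposition~\ref{prop:width} below.

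\textbf{Wide levels:} For (a), let $P_r=\{z:R(z)\le r,\ \|z\|\le3\}$. For (b) and (c), let
\[
\mathcal S_r=\{X\succeq0:R(X)\le r,\ \tr X\le9\},\qquad P_r=\{z:zz^\top\preceq X\text{ for some }X\in\mathcal S_r\}.
\]
In both cases $P_r\subset\mathcal B(0,3)$ increases with $r$, and Schur complements show that it has size $N+n+2$. Call $r$ \emph{wide} if $w(P_r)\ge w_0$.

If $r$ is not wide, Proposition~\ref{prop:width}, applied to $P_r$ and $-P_r$, shows that $\dist(y_0,P_r\cup-P_r)<\alpha/2$ with probability less than $4/n$. These events are nested, so their union has probability at most $4/n$. Hence, with probability at least $1-5/n$, we have $\frac12\le\|y_0\|\le2$ and
\begin{equation}\label{eq:wide}
\dist(y_0,P_r\cup-P_r)<\alpha/2\quad\Longrightarrow\quad r\text{ is wide}.
\end{equation}
Fix such a $y_0$. For each wide $r$ we shall find an event for $A$ that has probability at least $1-C/n$ and increases with $r$. By nestedness, all these events hold together with the same probability bound.

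\textbf{Proof of (a):} We use the event of Lemma~\ref{lem:fiber} below for $P_r$. With probability at least $1-C/n$, we also have $\|A\|\le3\sqrt n$ and $\|Ay_0\|\le w_0/8$.

Let $z'$ be as in the statement and put $r=R(z')$. Then $z'\in P_r$, so $r$ is wide by \eqref{eq:wide}. Moreover $\|Az'\|\le w_0/8+3\epsilon\sqrt n=w_0/4$. Hence $\{z\in P_r:Az=Az'\}$ contains a segment of length $6\epsilon$. Two balls of radius $\epsilon$ cannot cover this segment, so it contains the required $z$.

\textbf{Proof of (b):} Let $r$ be wide. The set $\mathcal S_r$ is convex and nonempty, and it contains $0$ by our assumption on $R$. Put $\lambda=w_0^2/4$ and $\beta=C\log n$. The function $h_{P_r}$ is $3$-Lipschitz. By Gaussian concentration, with probability at least $1-1/n$ we have $h_{P_r}(a_i)>w_0/2$ for all $i$.

We can then choose $X_i\in\mathcal S_r$, as a measurable function of $a_i$ alone, with $a_i^\top X_ia_i=\lambda$. Indeed, take the first element of a fixed countable dense subset of $\mathcal S_r$ whose value exceeds $\lambda$, and scale it down. If there is none, set $X_i=0$. For $l\ne i$, the row $a_l$ is independent of $X_i$, and $\tr X_i\le9$. Concentration of $\|X_i^{1/2}a_l\|$ and a union bound give, with probability at least $1-1/n$,
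\[
0\le a_l^\top X_ia_l\le\beta\quad(l\ne i),\qquad b_l^2\le\beta .
\]
Write the matrix $(a_l^\top X_ia_l)_{l,i}$ as $\lambda I_m+E$. The bound on $m$ gives $\beta^2m\le\tau^2\lambda/2000$. In particular, the $\ell_1\to\ell_1$ norm of $E$ is at most $\lambda/2$. For any $q\in[\tau^2,\beta]^m$, the solution of $(\lambda I_m+E)\theta=q$ therefore satisfies
\[
\sum_i|\theta_i|\le\frac{2\beta m}\lambda\le\frac1{1000},\qquad\lambda\theta_l\ge q_l-\beta\sum_i|\theta_i|\ge\tau^2-\frac{2\beta^2m}\lambda\ge0 .
\]
Thus $X=\sum_i\theta_iX_i$ lies in $\mathcal S_r$, has trace at most $1/100$, and satisfies $a_l^\top Xa_l=q_l$ for all $l$. The existence of such an $X$ for every $q\in[\tau^2,\beta]^m$ is our increasing event. Taking $q_l=\max(b_l,\tau)^2$ makes $X$ feasible for \eqref{eq:lifted}.

It remains to show that $r=R(X')$ is wide. We have $\tr X'\le4+\epsilon$, so $X'\in\mathcal S_r$. The vector $z=X'\hat y_0/(\hat y_0^\top X'\hat y_0)^{1/2}$ satisfies $zz^\top\preceq X'$ by Cauchy--Schwarz. Since $\|X'\hat y_0-\|y_0\|y_0\|\le\epsilon$ and $\|y_0\|\ge\frac12$, it also satisfies $\|z-y_0\|\le C\epsilon<\alpha/2$. Now apply \eqref{eq:wide}.

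\textbf{Proof of (c):} Use the preceding construction with $\tau=1/(m\log n)$. Each $b_l$ has density at most $2$. With probability at least $1-2/\log n$, all $b_l$ exceed $\tau$, and then $q_l=b_l^2$ for every $l$.
\end{proof}

Part (a) used the following fact about random sections.

\begin{lem}\label{lem:fiber}
Let $P\subset\mathcal B(0,3)$ be convex with $w(P)\ge w_0>0$, and let $1\le m\le cw_0^2$. With probability at least $1-2e^{-cw_0^2}$, for every $v\in\R^m$ with $\|v\|\le w_0/4$, the set $\{z\in P:Az=v\}$ contains a segment of length $w_0/(4\sqrt n)$.
\end{lem}

\begin{proof}
Append an independent Gaussian row $a$ to $A$, and call the result $A'$. The two-sided Chevet inequality \cite[Theorem 11.2.4]{Ver18} states that
\[
\E\sup_{u\in S^m}\big|h_P(A'^\top u)-w(P)\big|\le C\sqrt{m+1}\,\sup_{z\in P}\|z\| .
\]
The function $\min_{u\in S^m}h_P(A'^\top u)$ is $3$-Lipschitz in $A'$, so it is at least $w_0/2$ with probability at least $1-e^{-cw_0^2}$. In that case the convex set $A'P$ contains the open ball of radius $w_0/2$, and hence both points $(v,\pm w_0/4)$. Their preimages are at distance at least $w_0/(2\|a\|)$. Finally, $\|a\|\le2\sqrt n$ with probability at least $1-e^{-cn}$, and $w_0\le3\sqrt n$.
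\end{proof}

\subsection{Small relaxations are wide}

\begin{prop}\label{prop:width}
Let $L=\log(Nn)$, and let $G$ satisfy the HSC with parameters $(D,\alpha)$, where $D\ge CL^2$. Let $P\subset\mathcal B(0,3)$ have size $N+n+2$, and suppose that $\dist(G(x),P)<\alpha/2$ with probability at least $2/n$. Then
\[
w(P)\ge c\alpha\sqrt{n/L}-C\sqrt L .
\]
\end{prop}

We first prove the approximation lemma. It uses two forms of hypercontractivity \cite[Chapter 9]{OD14}:
\[
\|T_\nu f\|_2\le\|f\|_{1+\nu^2}\quad(0\le\nu\le1),\qquad\|f\|_4\le3^{\deg(f)/2}\|f\|_2 .
\]
Both extend to matrix-valued $f$. For the first, use $\|T_\nu f\|_F\le T_\nu\|f\|_F$ pointwise. For the second, apply the triangle inequality in $L^2$ to the sum of the squared entries. The second and H\"older's inequality give $\|f\|_2\le3^{\deg f}\|f\|_1$.

\begin{lem}[Variant of Theorem 3.4 in \cite{BI26}]\label{lem:approx}
Let $K\ge1$ be an integer and let $\rho=1/(20e^2\sqrt K)$. Let $Q$ map $\{\pm1\}^n$ to symmetric $N\times N$ matrices, with $0\preceq Q\preceq I$. Then there is a positive polynomial $\Pi$ of degree at most $32K^2$ with $\|T_\rho Q-\Pi\|_2\le2N2^{-K/2}$.
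\end{lem}

\begin{proof}
Write $H_t=T_{e^{-t}}$, and call $\mu=\E\tr Q/N$ the mass of $Q$. The operator $H_t$ preserves positivity and mass, does not raise degree, and contracts $\|\cdot\|_1$.

We claim that if $\mu>2^{-K}$, then $H_{2/K}Q=Q'+Q''$ with the following properties. Both summands are positive, $Q''$ has mass at most $\mu/2$, and there is a positive polynomial $\Pi'$ of degree at most $32K^2$, with mass at most that of $Q'$, such that
\begin{equation}\label{eq:step}
\|Q'-\Pi'\|_1\le2N2^{K/2}e^{-2K}.
\end{equation}

\textbf{A smooth square root:} Let $Q_t=H_tQ$ and $\Phi(t)=\E\tr(Q_t\log Q_t)$. For $t>0$, all values of $Q_t$ have the same range as $\E Q$, and we take logarithms on that subspace. Since $Q_t\preceq I$, Jensen's inequality gives $-N\mu\log(1/\mu)\le\Phi(t)\le0$.

Let $\partial_jf(\xi)=\frac12(f(\xi)-f(\xi^{(j)}))$, where $\xi^{(j)}$ is $\xi$ with its $j$-th sign flipped. Then
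\[
-\Phi'(t)=\sum_j\E\ip{\partial_jQ_t}{\partial_j\log Q_t}\ge4\sum_j\E\|\partial_jQ_t^{1/2}\|_F^2 .
\]
To see the inequality, let $X,X'$ be positive definite with eigenpairs $(s_a,u_a)$ and $(s'_b,u'_b)$. Then
\[
\ip{X-X'}{\log X-\log X'}=\sum_{a,b}\ip{u_a}{u_b'}^2(s_a-s_b')(\log s_a-\log s_b')\ge4\|X^{1/2}-X'^{1/2}\|_F^2,
\]
because $(s-s')(\log s-\log s')\ge4(\sqrt s-\sqrt{s'})^2$. By the mean value theorem there is a $t\in(0,1/K)$ for which $Y=Q_t^{1/2}$ satisfies
\begin{equation}\label{eq:energy}
\sum_S|S|\,\|\hat Y(S)\|_F^2\le\tfrac14KN\mu\log(1/\mu)\le\tfrac14K^2N\mu .
\end{equation}

\textbf{Splitting:} Let $V\subset\{1,\dots,n\}$ contain each index independently with probability $1-e^{-1/K}\in[\frac1{2K},\frac1K]$. The operator $H_{1/K}$ resamples the coordinates in $V$. By orthogonality in those coordinates,
\[
H_{1/K}(YY^\top)=\E_V\sum_{U\subset V}Y_{V,U}Y_{V,U}^\top,\qquad Y_{V,U}(\xi)=\sum_{S:\,S\cap V=U}\hat Y(S)\,\xi^{S\setminus U}.
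\]
Let $Q'$ consist of the terms with $|U|\le K$, and $Q''$ of the rest. Markov's inequality and \eqref{eq:energy} give
\[
\E\tr Q''=\sum_S\|\hat Y(S)\|_F^2\,\Pro(|S\cap V|>K)\le N\mu/4 .
\]
Define $\Pi'$ as $Q'$, but keep only the sets with $|S|\le16K^2$ in each factor $Y_{V,U}$. This polynomial is positive and has the required degree and mass. For $|S|>16K^2$,
\[
\Pro(|S\cap V|\le K)\le2^K\E2^{-|S\cap V|}\le2^Ke^{-4K}.
\]
So the discarded parts of the factors have total mean square at most $N2^Ke^{-4K}$. The factors themselves, truncated or not, have total mean square at most $N$. Cauchy--Schwarz gives \eqref{eq:step}. Applying $H_{1/K-t}$ to $Q'$, $Q''$ and $\Pi'$ proves the claim.

\textbf{Iteration:} Since $0\preceq Q''\preceq I$, we may apply the claim to $Q''$, and so on, for $K$ steps. Once the remainder has mass at most $2^{-K}$, we only apply $H_{2/K}$ to it. As $2K2^{K/2}e^{-2K}\le2^{-K}$, we obtain
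\[
H_2Q=\Pi_0+\Delta,\qquad\|\Delta\|_1\le2N2^{-K},
\]
where $\Pi_0$ is a positive polynomial of degree at most $32K^2$ and mass at most $1$. Thus $\|\Pi_0\|_1\le N$, which gives $\|\Delta\|_2\le2N3^{32K^2}$.

Put $\nu=1/(20\sqrt K)$ and $\vartheta=2\nu^2/(1+\nu^2)\le1/(200K)$. By hypercontractivity and H\"older's inequality,
\[
\|T_\nu\Delta\|_2\le\|\Delta\|_{1+\nu^2}\le\|\Delta\|_1^{1-\vartheta}\|\Delta\|_2^\vartheta\le2N\,2^{-K+1/200}\,3^{0.16K}\le2N2^{-K/2}.
\]
Since $T_\nu H_2=T_\rho$, the polynomial $\Pi=T_\nu\Pi_0$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:width}]
Let $N'=N+n+3$. Choose an integer $K\le CL$ with $\zeta:=2N'2^{-K/2}\le(N'n)^{-3}$. Let $\rho$ be as in Lemma~\ref{lem:approx} and put $J=32K^2$, so that $D\ge2J$. For every matrix polynomial $f$ of degree at most $J$, condition \eqref{eq:H1} gives
\begin{equation}\label{eq:bessel}
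\E\|f(\sigma)\|_F^2=\sum_{|U|\le2J}\E\sigma^U\sum_S\ip{\hat f(S)}{\hat f(S\triangle U)}\le2\|f\|_2^2 .
\end{equation}
Let $P_0\subset P$ be a finite $\alpha/4$-net, and let $p=p(x)$ be a point of $P_0$ nearest to $G(x)$. Let $\mathcal E$ be the event that $\dist(G(x),P)<\alpha/2$ and the inequality in \eqref{eq:H2} holds. Then $\Pro(\mathcal E)\ge1/n$, and since $\|\sigma\|=\sqrt n$,
\begin{equation}\label{eq:corr}
\E[\ip\sigma p\mid x]\ge\alpha\sqrt n/4\quad\text{on }\mathcal E .
\end{equation}

\textbf{Normalizing the description:} Write $P=\{\Lambda(Z):Z\in\mathcal A,\ Z\succeq0\}$, and choose a preimage $Z_p$ of each $p\in P_0$. Restrict these matrices to the sum of their ranges. Let $\bar Z$ maximize the determinant on their convex hull. It is positive definite, and first-order optimality gives $\tr(\bar Z^{-1}Z_p)\le N'-1$. Put
\[
M_p=(\bar Z^{-1/2}Z_p\bar Z^{-1/2})\oplus1,\qquad\bar p=\Lambda(\bar Z).
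\]
Then $M_p\succeq0$ and $\|M_p\|_F\le N'$. Because $\mathcal A$ and $\Lambda$ are affine, all real numbers $c_p,\eta$ satisfy
\begin{equation}\label{eq:member}
\sum_pc_pM_p+\eta I\succ0\quad\Longrightarrow\quad\sum_pc_p+\eta>0\quad\text{and}\quad\frac{\sum_pc_p\,p+\eta\bar p}{\sum_pc_p+\eta}\in P .
\end{equation}

\textbf{A signed average:} For $\xi\in\{\pm1\}^n$, define the weight $\chi_\xi=\mathbf 1_{\mathcal E}\sum_{|S|\le J}\rho^{|S|}\xi^S\sigma^S$. With expectations over $(x,\sigma)$, put
\[
F(\xi)=\E[\chi_\xi M_p],\qquad v(\xi)=\E[\chi_\xi\,p],\qquad t(\xi)=\E\chi_\xi .
\]
For any function $f$ on the cube, $\E_\xi[f(\xi)\chi_\xi]=\mathbf 1_{\mathcal E}(T_\rho f)^{\le J}(\sigma)$. Together with \eqref{eq:bessel} and \eqref{eq:corr}, this gives
\begin{equation}\label{eq:moments}
\E_\xi t=\Pro(\mathcal E),\qquad\|t\|_2\le\sqrt2,\qquad\E_\xi\ip\xi{v(\xi)}\ge\Pro(\mathcal E)\,\rho\alpha\sqrt n/4 .
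\end{equation}
Let $Q(\xi)$ be the projection onto the negative eigenspace of $F(\xi)$, and let $\Pi$ be given by Lemma~\ref{lem:approx}. The polynomial $\Pi-(T_\rho Q)^{\le J}$ has degree at most $J$ and $L^2$ norm at most $\zeta$. Since $\ip{\Pi(\sigma)}{M_p}\ge0$, inequality \eqref{eq:bessel} yields
\[
-\E_\xi\ip{Q}{F}\le\E\Big[\mathbf 1_{\mathcal E}\big\langle\Pi(\sigma)-(T_\rho Q)^{\le J}(\sigma),M_p\big\rangle\Big]\le\sqrt2\,\zeta N' .
\]
So $\eta(\xi)=\zeta-\ip{Q(\xi)}{F(\xi)}$ is positive, has mean at most $n^{-3}$, and satisfies $F+\eta I\succ0$. By \eqref{eq:member}, $t+\eta>0$ and
\begin{equation}\label{eq:support}
\ip\xi{v(\xi)}+\eta(\xi)\ip\xi{\bar p}\le\big(t(\xi)+\eta(\xi)\big)h_P(\xi).
\end{equation}

\textbf{Conclusion:} The function $h_P$ is convex and $3$-Lipschitz. Talagrand's inequality \cite[Theorem 5.2.16]{Ver18} gives $\Pro(|h_P(\xi)-\E_\xi h_P|>s)\le2e^{-cs^2}$. Hence, for $\bar h=\E_\xi h_P+C\sqrt L$, the excess $\Delta=\max(h_P-\bar h,0)$ has $\|\Delta\|_2\le1/n$.

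In \eqref{eq:support}, replace $h_P$ by its upper bound $\bar h+\Delta$ and average over $\xi$. Both $|h_P(\xi)|$ and $|\ip\xi{\bar p}|$ are at most $3\sqrt n$, so \eqref{eq:moments} gives
\[
\Pro(\mathcal E)\,\rho\alpha\sqrt n/4\le\Pro(\mathcal E)\,\bar h+\sqrt2/n+n^{-3}\big(6\sqrt n+C\sqrt L\big).
\]
Dividing by $\Pro(\mathcal E)\ge1/n$, we get $\E_\xi h_P\ge\rho\alpha\sqrt n/4-C\sqrt L$. Finally $\rho\ge c/\sqrt L$, and Jensen's inequality over the magnitudes of the Gaussian coordinates gives $w(P)\ge\sqrt{2/\pi}\,\E_\xi h_P$.
\end{proof}

\subsection{Gaussian layers satisfy the HSC}

Let $\varphi$ be the standard normal density, let $|t|\le1$, and put $f(v)=v\varphi(v-t)$. Three integrations by parts give
\[
-\int_0^\infty f(v)\cos(\omega v)\,dv=\frac{\varphi(t)}{\omega^2}-\frac1{\omega^3}\int_0^\infty f'''(v)\sin(\omega v)\,dv .
\]
The last integral is bounded by a universal constant, and $\varphi(1)>0.24$. Therefore, for $g\sim\mathcal N(0,1)$,
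\begin{equation}\label{eq:kink}
-\E\big[\relu(t+g)\cos(\omega(t+g))\big]\ge\frac1{5\omega^2}\qquad\text{when }|t|\le1\text{ and }\omega\ge C .
\end{equation}

In the next statement, $u(x)$ is the unperturbed input to the last ReLU. The vector $h(x)$ is the last hidden activation, multiplied by the scale of the perturbation.

\begin{prop}\label{prop:hsc}
Let $x$ have any distribution, let $x'$ be an independent copy, and let $u(x)\in\R^n$ and $h(x)\in\R^{n'}$ be measurable functions. Let $\delta,\lambda\in(0,1]$, and let $D\ge1$ be an integer with $\lambda\delta^2n\ge CD^2\log^3n$. Suppose that
\begin{enumerate}
\item[(i)] with probability at least $1-n^{-4D}$, we have $|\ip{h(x)}{h(x')}|\le(1-\delta)\|h(x)\|\|h(x')\|$;
\item[(ii)] with probability at least $1-n^{-2}$, we have $\|h(x)\|\ge\lambda$, and $|u_j(x)|\le\|h(x)\|/\sqrt n$ for at least $\lambda n$ indices $j$.
\end{enumerate}
Let $\Gamma\in\R^{n\times n'}$ have i.i.d.\ $\mathcal N(0,1)$ entries. With probability at least $1-4/n$ over $\Gamma$, the generator $G(x)=\relu(u(x)+\Gamma h(x)/\sqrt n)$ satisfies the HSC with parameters $D$ and $\alpha=c\lambda^2\delta/(D\log n)$.
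\end{prop}

\begin{proof}
Let $\omega^2=CD\log n/\delta$. When $h(x)\ne0$, put $s=\|h(x)\|/\sqrt n$, $t_j=u_j(x)/s$ and $g_j=(\Gamma\hat h(x))_j$. Then $G_j(x)=s\relu(t_j+g_j)$. Define
\[
\phi_j(x)=-\mathbf 1_{\{|t_j|\le1\}}\cos(\omega(t_j+g_j)),
\]
and set $\phi_j(x)=0$ when $h(x)=0$. Given $\Gamma$ and $x$, let the $\sigma_j$ be independent signs with means $\phi_j(x)$.

Suppose that $(x,x')$ satisfies the inequality in (i), with both activations nonzero. Over the randomness of $\Gamma$, both $g_j(x)\pm g_j(x')$ are Gaussian with variance at least $2\delta$. The product formula for cosines gives
\[
|\E_\Gamma\phi_j(x)\phi_j(x')|\le e^{-\omega^2\delta}\le n^{-4D}.
\]
The rows of $\Gamma$ are independent. So for nonempty $S$,
\[
\E_\Gamma\big(\E[\sigma^S\mid\Gamma]\big)^2=\E_{x,x'}\prod_{j\in S}\E_\Gamma\phi_j(x)\phi_j(x')\le2n^{-4D}.
\]
There are at most $n^D$ nonempty sets of size at most $D$. By Markov's inequality, \eqref{eq:H1} fails with probability at most $\sqrt2\,n^{-D}$.

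Now fix $x$ as in (ii). We have
\[
\E[\ip\sigma{G(x)}\mid x,\Gamma]=-s\sum_{j:\,|t_j|\le1}\relu(t_j+g_j)\cos(\omega(t_j+g_j)).
\]
The sum has at least $\lambda n$ independent terms, each bounded in absolute value by $1+|g_j|$. By \eqref{eq:kink} and the sub-Gaussian Hoeffding inequality, the right side is at least $\lambda^2\sqrt n/(10\omega^2)$, except with probability $2e^{-c\lambda n/\omega^4}\le n^{-2}$. The failure probability over $(x,\Gamma)$ is thus at most $2n^{-2}$. By Markov's inequality, \eqref{eq:H2} holds with probability at least $1-2/n$ over $\Gamma$.
\end{proof}

We next check the hypotheses for Gaussian hidden layers, using the angle recursion of \cite{HV17}. Let $h_i(x)$ be the output of layer $i$, with $h_0(x)=x$.

\begin{lem}\label{lem:angles}
Let the weights be as in Theorem~\ref{thm:main}, with all $n_i\ge k$, and let $x,x'$ be independent and uniform on $S^{k-1}$. Except with probability $Cde^{-ck/d^6}$ over $x,x'$ and the weights, $\|h_i(x)\|^2\in[0.9,1.1]$ for all $i\le d$, and
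\[
|\ip{\hat h_{d-1}(x)}{\hat h_{d-1}(x')}|\le1-\frac1{4d^2}.
\]
\end{lem}

\begin{proof}
Let $\kappa(\cos\theta)=((\pi-\theta)\cos\theta+\sin\theta)/\pi$. This function is increasing and $1$-Lipschitz on $[-1,1]$. For fixed unit vectors $u,v$, the inner product $\ip{\relu(W_iu)}{\relu(W_iv)}$ has mean $\kappa(\ip uv)$. By Bernstein's inequality, it is within $\gamma=1/(20d^3)$ of its mean except with probability $2e^{-c\gamma^2k}$.

Apply this at each layer, conditionally on the earlier ones, to the inner product and the two squared norms. The claim about norms follows. The cosines $c_i=\ip{\hat h_i(x)}{\hat h_i(x')}$ satisfy $0\le c_i\le\kappa(c_{i-1})+3\gamma$ for $i\ge1$. Also $|c_0|\le\frac12$ except with probability $2e^{-k/8}$. Therefore $|c_{d-1}|\le\kappa^{\circ(d-1)}(\frac12)+3d\gamma$.

For $\theta\le\pi/2$ and $s=1-\cos\theta$, we have $s\ge4\theta^2/\pi^2$. Hence
\[
1-\kappa(\cos\theta)=s-\frac{\sin\theta-\theta\cos\theta}\pi\ge s-\frac{\theta^3}{3\pi}\ge s\Big(1-\frac{\sqrt s}2\Big).
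\]
So one application of $\kappa$ increases $s^{-1/2}$ by at most $\frac12$. It follows that
\[
1-\kappa^{\circ(d-1)}(\tfrac12)\ge\Big(\sqrt2+\frac{d-1}2\Big)^{-2}\ge\frac1{2d^2}.
\]
Since $3d\gamma\le1/(4d^2)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $D=\lceil CL^2\rceil$. Since $k\ge Cd^6L^3$, the failure probability in Lemma~\ref{lem:angles} is at most $n^{-4D-1}$. By Markov's inequality, with probability at least $1-1/n$ over the hidden layers, Proposition~\ref{prop:hsc} applies with
\[
u=0,\qquad h=\sqrt2\,h_{d-1},\qquad\lambda=1,\qquad\delta=1/(4d^2).
\]
In the same way, the norm hypothesis of Theorem~\ref{thm:det} holds with probability at least $1-1/n$ over all weights. We obtain the HSC with $\alpha=cd^{-2}L^{-3}$. Our choice of $\epsilon$ is at most $c\alpha/\sqrt L$, and $n\ge Cd^4L^9$ gives $\epsilon\ge C\sqrt{L/n}$. Theorem~\ref{thm:det} now applies.
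\end{proof}

\subsection{Full Proof of Theorem \ref{thm:lwe}}

\begin{proof}
Given $n_1$ pairs $(w_j,\theta_j)$, let $W_1$ have rows $\sqrt{2/n_1}\,w_j$, and sample the other layers independently. Draw signs $\sigma_j$ with means $-\cos\theta_j$. Let $\zeta_i\sim\mathcal N(0,I_{n_i})$ be independent, and define
\[
(g_1)_j=\sigma_j|(\zeta_1)_j|,\qquad O_i=W_i(W_i^\top W_i)^{-1/2},\qquad g_i=O_ig_{i-1}+(I-O_iO_i^\top)\zeta_i\quad(i\ge2).
\]
Put $g=g_d$. In the null case, $g\sim\mathcal N(0,I_n)$ is independent of the weights. In the planted case, the weights are still Gaussian and independent of the secret $x$. We claim that in the planted case, with probability $1-o(1)$,
\begin{equation}\label{eq:planted}
\ip g{G(x)}\ge w_*:=c\,2^{-d}\sqrt{n_1}/k .
\end{equation}
Note that $w_*\ge c\,2^{-d}\sqrt k\to\infty$.

Write $h_i=h_i(x)$. With probability $1-o(1)$, we have $\|h_i\|=1+o(1)$ and $\|g_i\|\le2\sqrt{n_i}$ for all $i$. Since $\E[\sigma_j\mid w_j,x]=-e^{-1/2}\cos(\omega\ip{w_j}x)$, inequality \eqref{eq:kink} shows that $\ip{g_1}{h_1}$ has mean at least $c\sqrt{n_1}/k$. Its variance is at most $1$.

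Let $i\ge2$ and condition on $(g_{i-1},h_{i-1})$. The law of $O_i^\top h_i$ is invariant under rotations that fix $h_{i-1}$. So its component orthogonal to $h_{i-1}$ has a uniform direction, and
\[
\ip{g_i}{h_i}=\ip{g_{i-1}}{\hat h_{i-1}}\,\ip{O_i\hat h_{i-1}}{h_i}+\text{a term bounded in probability}.
\]
Since $n_i\ge400n_{i-1}$, the singular values of $W_i/\sqrt2$ lie within $0.06$ of $1$ with probability $1-o(1)$. Then $\|O_i-W_i/\sqrt2\|\le0.06$, so
\[
\ip{O_i\hat h_{i-1}}{h_i}\ge\frac{\|h_i\|^2}{\sqrt2\,\|h_{i-1}\|}-0.06\|h_i\|\ge0.6 .
\]
Induction on $i$ proves \eqref{eq:planted}.

\textbf{Proof of (a):} Sample $x_0$, and let $P$ be the set in \eqref{eq:tract}. Accept if the computed value of $h_P(g)$ is at least $w_*-1$. In the planted case, $x$ and $x_0$ are i.i.d.\ given the weights, so $R(G(x))\le R(G(x_0))$ with probability at least $\frac12$. By \eqref{eq:planted}, we accept with probability at least $\frac12-o(1)$. By CLWE, the same is true in the null case.

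In the null case $g$ is independent of $P$. Gaussian concentration then shows that $w(P)\ge w_*/2$ with probability at least $\frac12-o(1)$. Apply Lemma~\ref{lem:fiber} with $w_0=w_*/2$ and $v=Ay_0$, whose norm is at most $w_0/4$ with probability $1-o(1)$. We obtain a segment of points with $Az=Ay_0$ and $R(z)\le R(y_0)$.

\textbf{Proof of (b):} Sample $x_0$, a vector $v\sim\mathcal N(0,I_m)$, and a standard Gaussian matrix $\Xi\in\R^{m\times n}$. With $y_0=G(x_0)$, put
\[
A=v\hat y_0^\top+\big(\hat vg^\top+(I-\hat v\hat v^\top)\Xi\big)(I-\hat y_0\hat y_0^\top),\qquad b=|Ay_0| .
\]
In the null case, $A$ is standard Gaussian and independent of $(G,x_0)$, so $(G,A,b)$ has the law in the theorem.

The event $|\ip g{\hat y_0}|\le\log k$ can be checked efficiently and has null probability $1-o(1)$. By CLWE, it also has planted probability $1-o(1)$. So in the planted case, with probability $1-o(1)$,
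\[
AG(x)=\ip g{G(x)}\,\hat v+e,\qquad\|e\|+\|b\|\le C(\sqrt m+\log k)\le\tau w_*/2 .
\]
Let $x'=sx$, where $s=\|b\|/\ip g{G(x)}\le\tau/2$. Since $G$ is positively homogeneous and $Ay_0=\|b\|\hat v$,
\[
\|AG(x')-Ay_0\|=s\|e\|\le\tau\|b\|,\qquad\|G(x')\|\le\tau .
\]
Taking entrywise absolute values does not increase the first norm. Moreover $\|AG(x)\|\ge w_*/2>2\sqrt m\,\|G(x)\|$ when $c_d$ is small. Either kind of algorithm therefore accepts with probability $o(1)$ in the planted case. By CLWE, it does so in the null case as well.
\end{proof}

\end{document}
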